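\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\br}[1]{\left\langle #1\right\rangle}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\tilde p}

\begin{document}
\title{Optimal Parameter Estimation for Unnormalized Discrete Models:\\ the Exact Efficiency Bound of Empirical Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical localization estimates the parameter of an unnormalized discrete model while evaluating the model only at the observed states. Existing efficiency theorems for this method keep the model fixed and rely on states being observed many times. We determine the best attainable accuracy when the sample space may be infinite or far larger than the sample, and the number of parameters may grow. A state with expected count $\lambda$ contributes to the information with weight $\lambda-\lambda^2/(e^\lambda-1)$ in place of $\lambda$. We prove that no localized estimator improves on the resulting bound in the local minimax sense, and that a suitable deformed Bregman divergence attains it. For nearly uniform log-linear models on $K$ states, the estimator is consistent when $n\gg\sqrt K$ and as efficient as maximum likelihood when $n\gg K$. Both thresholds are optimal.
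\end{abstract}

\begin{center}{\bf Keywords}\end{center}
Unnormalized model, Empirical localization, Zero-truncated Poisson distribution, Local asymptotic minimax bound

\section{Introduction}
Many models for discrete data, such as Boltzmann machines \cite{ackley}, are specified only up to a normalization constant. This constant is a sum over all states, which puts the maximum likelihood estimator (MLE) out of reach on large sample spaces. Contrastive divergence \cite{hinton} and noise contrastive estimation \cite{nce} avoid the sum by simulating additional states. Pseudolikelihood \cite{besag}, ratio matching \cite{hyv} and minimum probability flow \cite{mpf} compare each observation with its neighbors; see \cite{nagai} for a recent framework based on Stein operators.

Empirical localization, due to Takenouchi and Kanamori \cite{tk}, evaluates the model at the observed states and nowhere else. It nevertheless matches the asymptotic variance of the MLE on a fixed finite space. Uehara et al.\ \cite{uehara} generalized it through density-ratio matching. Takenouchi \cite{source} combined it with the deformed Bregman divergence, which is given by a convex function $U$ and an increasing function $f$. Theorem 1 of \cite{source} states that the estimator is efficient if $U''(f(z))f'(z)^2z=1$.

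These results come from expanding the loss around the point where the empirical and true distributions agree. The expansion is accurate at frequently observed states. But the normalization constant is expensive precisely when most states are never observed. In this paper we solve the efficiency problem in that situation. Our contributions are the following.
\begin{itemize}
\item \textbf{An estimator for sparse and dense samples.} We give a localized deformed Bregman estimator and prove its asymptotic normality, with an explicit information matrix $J$ (Theorem \ref{th:upper}). The sample space and the parameter dimension may depend on the sample size $n$.
\item \textbf{A matching lower bound.} The covariance $J^{-1}$ is optimal among all localized estimators, including the constant (Theorem \ref{th:lower}).
\item \textbf{Sharp thresholds.} The estimator matches the MLE on every fixed countable space under standard regularity conditions. On $K$ nearly equiprobable states, the thresholds for consistency and for the efficiency of the MLE are $\sqrt K$ and $K$. For Boltzmann machines they are governed by R\'enyi entropies (Corollaries \ref{cor:fixed}--\ref{cor:bm}).
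\item \textbf{Separation from earlier estimators.} A Kullback--Leibler (KL) estimator satisfying the condition of \cite{source} is inconsistent for $n\ll K$ and is not $\sqrt n$-consistent for $K\ll n\ll K^2$. It can also fail to be $\sqrt n$-consistent in a fixed exponential family on the positive integers (Proposition \ref{pr:old}).
\end{itemize}
Our loss is the zero-truncated Poisson likelihood, which is classical in capture--recapture analysis. The new results are its limit theory for unnormalized models and its optimality.

Section 2 gives the setting, and Section 3 the estimator and the main results. Section 4 compares them with related works, and Section 5 concludes. The longer proofs are in the appendices.

\section{Localized estimators and the zero-truncated divergence}
\subsection{Setup}
Let $\X$ be a finite or countable set. We write $\br{g}_S=\sum_{x\in S}g(x)$ and $\br g=\br g_\X$. The model is
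\[
 \bar q_\theta=q_\theta/Z_\theta,\qquad q_\theta(x)=\exp\psi_\theta(x),\qquad Z_\theta=\br{q_\theta}<\infty,\qquad\theta\in\Theta\subset\mathbb R^m .
\]
The function $\psi_\theta(x)$ is twice continuously differentiable in $\theta$ on an open set containing $\Theta$, with derivatives $\psi'_\theta$ and $\psi''_\theta$. We call the model \emph{log-linear} if $\Theta$ is convex and $\psi_\theta=\psi_*+\theta^\top\phi$.

The observations $x_1,\dots,x_n$ are independent with distribution $p=\bar q_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. Let $n_x$ be the count of the state $x$, and put
\[
 \tp(x)=n_x/n,\qquad \Z=\{x:n_x\ge1\},\qquad\lambda(x)=np(x).
\]
The Fisher information $F$ is the covariance matrix of $\psi'_{\theta_0}$ under $p$.

Limits are taken as $n\to\infty$. \emph{Unless stated otherwise, $\X$, $m$, $\Theta$, $\psi$ and $\theta_0$ may all depend on $n$.} The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor. Convergence of matrices is in operator norm, and $C$ denotes a constant that may change from line to line.

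\subsection{Empirical localization}
\begin{definition}
An estimator is \emph{localized} if it is computed from the sample, the set $\Theta$ and the functions $\theta\mapsto\psi_\theta(x)$, $x\in\Z$, without other knowledge of the model or of $\X$.
\end{definition}

\begin{example}\label{ex:old}
Let $\tilde r_{\alpha,\theta}$ be the probability distribution on $\Z$ proportional to $\tp^{\,\alpha}q_\theta^{1-\alpha}$. The estimator of \cite{source} minimizes a divergence between $\tilde r_{\alpha,\theta}$ and $\tilde r_{\alpha',\theta}$, and is localized. So are the estimator of \cite{tk} and the discrete estimators of \cite{uehara}.
\end{example}

For $S\subset\X$, the same function $\psi_\theta$ defines a model on $S$, namely $\bar q_{\theta,S}=q_\theta\one_S/\br{q_\theta}_S$. A localized estimator is one and the same function of the sample in all these models. Our lower bounds use only this property.

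\subsection{A deformed Bregman divergence for positive counts}
The deformed Bregman divergence \cite{source} between positive functions $y$ and $z$ is the sum over states of $U(f(z))-U(f(y))-U'(f(y))\{f(z)-f(y)\}$. We take $f=\log$ and $U=A$, where
\[
 A(z)=\log\{\exp(e^z)-1\}.
\]
A Poisson variable with mean $e^z$, conditioned to be positive, takes the value $j\ge1$ with probability $e^{jz-A(z)}/j!$. Its mean and variance are $A'(z)$ and $A''(z)$. For $\lambda>0$ define
\[
 \pi(\lambda)=1-e^{-\lambda},\quad M(\lambda)=\frac{\lambda}{\pi(\lambda)},\quad w(\lambda)=1-\frac{\lambda}{e^\lambda-1},\quad v(\lambda)=\lambda w(\lambda).
\]
When the argument is omitted, these functions are evaluated at $\lambda(x)$.

\begin{lemma}\label{le:A}
We have $A'(\log\lambda)=M=\lambda+1-w$ and $A''(\log\lambda)=v/\pi\le\lambda$, and
\begin{equation}\label{eq:v}
 \frac{\min(\lambda,\lambda^2)}3\le\frac{\lambda^2}{2+\lambda}\le v\le\min\Bigl(\lambda,\frac{\lambda^2}2\Bigr),\qquad \lambda-v\le\min(\lambda,1).
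\end{equation}
The functions $\log\pi(e^z)$, $\log v(e^z)$ and $\log A''(z)$ are Lipschitz with constants $1$, $2$ and $2$. Consequently, for some $|\vartheta|\le1$,
\begin{equation}\label{eq:taylor}
 A(z+t)-A(z)-A'(z)t=\tfrac12A''(z)t^2e^{2\vartheta t}.
\end{equation}
\end{lemma}
\begin{proof}
The identities follow by differentiation, and $w\le\pi$ is equivalent to $\pi\le\lambda$. We have $w=1+\lambda/2-(\lambda/2)\coth(\lambda/2)$, and $y\coth y$ is convex. Thus $w$ is concave and increasing, with $w(0)=0$ and $w'(0)=1/2$. Together with $e^\lambda-1\ge\lambda+\lambda^2/2$ and $e^\lambda-1\ge\lambda^2$, this gives \eqref{eq:v}. By concavity, $\lambda w'/w$ and $\lambda\pi'/\pi$ lie in $[0,1]$, which gives the Lipschitz constants. Taylor's theorem yields \eqref{eq:taylor}.
\end{proof}

\section{Proposed estimator and statistical properties}
We add a free scale parameter $c\in\mathbb R$ and define
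\begin{equation}\label{eq:est}
 (\hat c,\hat\theta)=\argmin_{c,\theta}L(c,\theta),\qquad
 L(c,\theta)=\sum_{x\in\Z}\bigl\{A(c+\psi_\theta(x))-n_x(c+\psi_\theta(x))\bigr\}.
\end{equation}
If there is no minimizer, $\hat\theta$ is set arbitrarily. Up to a constant, $L$ is the divergence of Section 2.3 on $\Z$ between $M^{-1}(n_x)$ and $e^cq_\theta(x)$, where the case $n_x=1$ is read as a limit. The map $M^{-1}$ corrects the counts for the fact that a state enters $\Z$ only if its count is positive.

\begin{remark}
The estimator is localized and has no tuning parameter. The loss has at most $n$ terms and is convex for log-linear models. The quantity $U''(f(z))f'(z)^2z$ equals $w(z)/\pi(z)$, so the efficiency condition of \cite{source} is recovered in the limit of large counts.
\end{remark}

\subsection{Asymptotic distribution}
\begin{definition}
The \emph{effective sample size} $\kappa$ and the \emph{localized information} $J$ are
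\[
 \kappa=\br v,\qquad J=\br{v\,(\psi'_{\theta_0}-\mu)(\psi'_{\theta_0}-\mu)^\top},\qquad\text{where }\mu=\br{v\psi'_{\theta_0}}/\kappa .
\]
\end{definition}
Since $u^\top Ju=\min_t\br{v(u^\top\psi'_{\theta_0}-t)^2}$ and $v\le np$, we have $\kappa\le n$ and $J\preceq nF$.

Suppose that $J$ is finite and positive definite. We use local coordinates $h=(h_0,h_1)\in\mathbb R\times\mathbb R^m$, defined by
\[
 \theta_h=\theta_0+J^{-1/2}h_1,\qquad c_h=\log(n/Z_{\theta_0})+\kappa^{-1/2}h_0-\mu^\top(\theta_h-\theta_0).
\]
Put $\Delta_h=c_h+\psi_{\theta_h}-\log\lambda$, and let $\nabla$ denote differentiation in $h$. Then $\Delta_0=0$ and
\[
 a=(a_0,a_1):=\nabla\Delta_0=\bigl(\kappa^{-1/2},\,J^{-1/2}(\psi'_{\theta_0}-\mu)\bigr),\qquad\br{vaa^\top}=I_{m+1}.
\]
The following regularity condition says that single observations have little leverage and that the model is locally close to log-linear.

\begin{assumption}\label{as}
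The matrix $J$ is finite and positive definite. There are numbers $R,\delta$ and a set $\X_0\subset\X$, depending on $n$, such that $R^2/m\to\infty$, $R^3\delta\to0$, $\theta_h$ is interior to $\Theta$ for $|h|\le R$, and:
\begin{enumerate}
\item[(a)] $n\br p_{\X_0^c}\to0$ and $R^2\br{v|a|^2}_{\X_0^c}\to0$;
\item[(b)] $|\nabla\Delta_h(x)|\le\delta$ for $x\in\X_0$ and $|h|\le R$;
\item[(c)] $R^6\br{vb^2}_{\X_0}\to0$ and $R^2\br{v\omega}_{\X_0}\to0$, where
\[
 b=\sup_{|h|\le R}|\nabla^2\Delta_h|,\qquad\omega=\sup_{|h|\le R}|\nabla^2\Delta_h-\nabla^2\Delta_0|.
\]
\end{enumerate}
\end{assumption}
Part (c) is automatic for log-linear models. No lower bound on the expected counts is imposed.

\begin{remark}\label{re:B}
Let $B=B_n\ge1$. Suppose that the first three derivatives of $\psi_\theta(x)$ have norm at most $B$ for all $x$, on a ball in $\Theta$ of fixed radius around $\theta_0$, and that $J\succeq(\kappa/B)I$. Then Assumption \ref{as} holds if
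\[
 \kappa/(B^5m^3)\to\infty .
\]
Indeed, take $\X_0=\X$ and choose $R$ with $R^2/m\to\infty$ and $B^5R^6/\kappa\to0$. We may take $\delta=3B^{3/2}\kappa^{-1/2}$, and we have $b\le B^2/\kappa$ and $\omega\le RB^{5/2}\kappa^{-3/2}$.
\end{remark}

From now on $k$ is fixed, $G\sim N(0,I_k)$, and $P=P_n$ is any $k\times m$ matrix with $PP^\top=I_k$. When $m$ is fixed one may take $P=I_m$.

\begin{theorem}\label{th:upper}
Under Assumption \ref{as}, let $(\hat c,\hat\theta)$ minimize $L$ over $\{(c_h,\theta_h):|h|\le R\}$. With probability tending to one it is a local minimizer of $L$. Moreover,
\[
 PJ^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_k),\qquad |J^{1/2}(\hat\theta-\theta_0)|=O_p(\sqrt m).
\]
For log-linear models, the global minimizer \eqref{eq:est} exists with probability tending to one and satisfies the same conclusions.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\subsection{Optimality among localized estimators}
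We measure an estimator by its worst risk over nearby parameters and over sample spaces that differ negligibly from $\X$. Under Assumption \ref{as}, put
\[
 \varepsilon^2=\br{p+v|a|^2}_{\X_0^c}+2\delta R(m+2),\qquad
 \mathcal S=\bigl\{S\subset\X_0:\br{p+v|a|^2}_{S^c}\le\varepsilon\bigr\}.
\]
Then $\varepsilon\to0$, so a set in $\mathcal S$ omits a vanishing fraction of both the probability and the localized information. Let $\ell\ge0$ be a bounded continuous function on $\mathbb R^k$ whose sublevel sets are convex and symmetric. Define
\[
 \mathcal R_{n,H}(\tilde\theta)=\sup_{|J^{1/2}(\theta-\theta_0)|\le H}\ \sup_{S\in\mathcal S}\ \E_{\theta,S}\,\ell\bigl(PJ^{1/2}(\tilde\theta-\theta)\bigr),
\]
where $\E_{\theta,S}$ refers to $n$ independent observations from $\bar q_{\theta,S}$.

\begin{theorem}\label{th:lower}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(i)] Every sequence of localized estimators $\tilde\theta$, possibly randomized, satisfies
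\[
 \lim_{H\to\infty}\liminf_{n\to\infty}\mathcal R_{n,H}(\tilde\theta)\ge\E\,\ell(G).
\]
\item[(ii)] Fix $H$ and take any sequence of pairs $(\theta,S)$ in the supremum. The model on $S$ satisfies Assumption \ref{as} at $\theta$, and its estimator from Theorem \ref{th:upper} satisfies $PJ^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,I_k)$. In particular, for log-linear models the estimator \eqref{eq:est} satisfies $\mathcal R_{n,H}(\hat\theta)\to\E\,\ell(G)$ for every $H$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Thus $J$ plays for localized estimators the role that $nF$ plays for unrestricted ones. The same construction shows that consistency requires the expected number of coincidences in the sample to diverge.

\begin{proposition}\label{pr:birthday}
Suppose that $n^2\br{p^2}\le C_0$. There is $t_0>0$, depending only on $C_0$, with the following property. Let $\sup_x|\psi_{\theta_1}(x)-\psi_{\theta_0}(x)|\le t$ with $0<t\le t_0$, and let $n$ be large. For every localized estimator $\tilde\theta$ there are $j\in\{0,1\}$ and a set $S$ with $\br p_S\ge1-\sqrt t$ and $\br{p^2}_S\ge(1-\sqrt t)\br{p^2}$ such that
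\[
 {\Pr}_{\theta_j,S}\bigl(|\tilde\theta-\theta_j|\ge|\theta_1-\theta_0|/2\bigr)\ge1/4 .
\]
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

\subsection{Efficiency relative to the MLE}
We begin with fixed models, which is the setting of \cite{source}.

\begin{corollary}\label{cor:fixed}
Let the model and $\theta_0$ be independent of $n$, and let $F$ be finite and positive definite. Assume one of the following.
\begin{enumerate}
\item[(i)] The model is log-linear.
\item[(ii)] The set $\Theta$ is compact, $\bar q_\theta\ne p$ for $\theta\ne\theta_0$, and $\br{q^*\Gamma}<\infty$, where $q^*=\sup_\theta q_\theta$ and $\Gamma=1+\sup_\theta(|\psi_\theta-\psi_{\theta_0}|+|\psi''_\theta|)$.
\end{enumerate}
Then the global minimizer \eqref{eq:est} satisfies $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,F^{-1})$.
\end{corollary}
\begin{proof}See Appendix C.\end{proof}

The summability condition in (ii) is automatic on a finite space. We next let the space grow.

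\begin{corollary}\label{cor:K}
Consider log-linear models on $K=K_n$ states, with $\Theta=\mathbb R^m$ and $m$ fixed. Suppose that $|\phi|\le C$, $C^{-1}\le Kp\le C$ and $F\succeq C^{-1}I$.
\begin{enumerate}
\item[(i)] If $n=O(\sqrt K)$, no localized estimator is consistent, in the sense of Proposition \ref{pr:birthday}.
\item[(ii)] If $n/\sqrt K\to\infty$, Theorems \ref{th:upper} and \ref{th:lower} apply, and the optimal error has order $n^{-1/2}+\sqrt K/n$.
\item[(iii)] We have $J/n-F\to0$ if and only if $n/K\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from $\br{p^2}\le C/K$, with $\theta_1-\theta_0$ a small fixed vector. The variational formula for $J$ gives $(\min_xw)\,nF\preceq J\preceq(\max_xw)\,nF$, which proves (iii). By \eqref{eq:v}, $\kappa$ and all eigenvalues of $J$ have order $\min(n,n^2/K)$. Remark \ref{re:B} with bounded $B$ gives (ii).
\end{proof}

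Boltzmann machines are far from uniform and have a growing number of parameters. For $\alpha\ne1$, let $\mathcal H_\alpha=(1-\alpha)^{-1}\log\br{p^\alpha}$ be the R\'enyi entropy.

\begin{corollary}\label{cor:bm}
Let $\X=\{\pm1\}^d$ with $d\to\infty$, $\Theta=\mathbb R^m$ and $\psi_\theta=\theta^\top\phi$. Here $\phi$ lists the multilinear monomials of degrees $1,\dots,r$, with $r$ fixed. Suppose that flipping one coordinate changes $\psi_{\theta_0}$ by at most $\beta=o(d)$. Fix $\eta>0$.
\begin{enumerate}
\item[(i)] If $\log n\le\mathcal H_2/2+O(1)$, no localized estimator is consistent, in the sense of Proposition \ref{pr:birthday}.
\item[(ii)] If $\log n\ge\mathcal H_2/2+\eta d$, Theorems \ref{th:upper} and \ref{th:lower} apply, and $|\hat\theta-\theta_0|\to0$ in probability.
\item[(iii)] If $\log n\le\mathcal H_\alpha-\eta d$ for a fixed $\alpha\in(1,2]$, then $n^{-1}F^{-1/2}JF^{-1/2}\to0$.
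\item[(iv)] If $\log n\ge\mathcal H_\alpha+\eta d$ for a fixed $\alpha\in[0,1)$, then $n^{-1}F^{-1/2}JF^{-1/2}-I\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from $\br{p^2}=e^{-\mathcal H_2}$, by shifting one coordinate of $\theta_0$ by $t$.

Let $\nu$ be $p$ or $v/\kappa$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. By Lemma \ref{le:A}, a flip changes $\nu$ by a factor of at most $e^{2\beta}$. For a multilinear polynomial $g$ we have $\partial_ig(x)=\{g(x)-g(x^{(i)})\}/(2x_i)$, where $x^{(i)}$ is $x$ with coordinate $i$ flipped. Hence $\|\partial_ig\|_\nu\le e^\beta\|g\|_\nu$. Take $g=u^\top\phi-t$. By Taylor's formula around $x$, the coefficient of the monomial indexed by a nonempty set $\mathcal A$ is
\[
 u_{\mathcal A}=\partial_{\mathcal A}g(0)=\sum_{\mathcal B\supset\mathcal A,\ |\mathcal B|\le r}\partial_{\mathcal B}g(x)\prod_{i\in\mathcal B\setminus\mathcal A}(-x_i).
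\]
So $|u_{\mathcal A}|\le me^{r\beta}\|g\|_\nu$. With $B=m^3e^{2r\beta}=e^{o(d)}$ we obtain $F\succeq I/B$ and $J\succeq(\kappa/B)I$.

In (ii), $y=\br{\lambda^2}^{1/2}\ge e^{\eta d}$, and $\kappa\ge y^2/(2+y)$ by \eqref{eq:v}. Remark \ref{re:B} applies, and the error is $O_p(\sqrt{mB/\kappa})$. In (iii), $J\preceq m\kappa I$ and $\kappa\le\br{\lambda^\alpha}\le ne^{-(\alpha-1)\eta d}$. In (iv), $|\phi-\mu|^2\le4m$ gives $0\preceq nF-J\preceq4m(n-\kappa)I$, and $n-\kappa\le\br{\lambda^\alpha}\le ne^{-(1-\alpha)\eta d}$.
\end{proof}

Suppose that $\mathcal H_\alpha/d$ has a limit that is continuous at $\alpha=1$. Then the best relative efficiency of localization jumps from zero to one as $(\log n)/d$ crosses the Shannon entropy per coordinate.

\section{Related works}
\subsection{Relation with \cite{source}, \cite{tk} and \cite{uehara}}
The estimators in Example \ref{ex:old} are all subject to Theorem \ref{th:lower}(i). To see that the improvement is strict, fix $\alpha\in[0,1)$ and consider
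\[
 \check\theta=\argmin_{\theta\in\mathbb R}\br{\tp\log(\tp/\tilde r_{\alpha,\theta})}_\Z .
\]
For $\alpha>0$ this is the estimator in Section 4.2 of \cite{source}. It corresponds to $U=\exp$ and $f=\log$, so it satisfies the efficiency condition of that paper. For $\alpha=0$ it is the estimator s-KL recommended in \cite{uehara}.

\begin{proposition}\label{pr:old}
The following limits hold in probability.
\begin{enumerate}
\item[(i)] Let $q_\theta(x)=x^{-\theta}$ on $\{1,2,\dots\}$, with fixed $\theta_0\in(1,2]$. Then $\sqrt n(\check\theta-\theta_0)\to-\infty$.
\item[(ii)] Let $\psi_\theta(x)$ be $\theta$ times the first coordinate of $x\in\{\pm1\}^d$, with fixed $\theta_0\ne0$ and $K=2^d\to\infty$. If $n=o(K)$, then $\check\theta\to0$. If $K=o(n)$, then $\sqrt n|\check\theta-\theta_0|\to\infty$ provided that $\alpha>0$ and $n=o(K^2)$, or that $\alpha=0$ and $n=o(K\log K)$.
\end{enumerate}
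\end{proposition}
\begin{proof}See Appendix D.\end{proof}

Part (i) shows that Theorem 1 of \cite{source} needs an additional hypothesis on infinite spaces. (The theorem of \cite{uehara} has such a hypothesis, a bound on a second derivative with respect to the distribution.) Our estimator is efficient in (i) by Corollary \ref{cor:fixed}. In (ii) it is consistent for $n\gg\sqrt K$ and efficient for $n\gg K$ by Corollary \ref{cor:K}.

\subsection{Relation with zero-truncated likelihoods}
Conditioning on being observed is a standard device in capture--recapture analysis \cite{huggins,alho,liu}, where zero-truncated Poisson regression is used to estimate the size of a population \cite{heijden}. L\'opez, Dunlavy and Lehoucq \cite{lopez} use this likelihood for count tensors with false zeros and prove error bounds. These works treat independent counts. Our counts are multinomial, and all their means may tend to zero.

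For unnormalized models, Haslinger et al.\ \cite{haslinger} approximate the normalization constant by a sum over observed states with a correction for the missing mass. The work closest to \eqref{eq:est} is that of Braams \cite{braams}, who also conditions on $\Z$. For a known function $q$, he estimates its normalization constant by solving $Z=\br{q/\pi(nq/Z)}_\Z$. This is our equation $\partial L/\partial c=0$ with $e^c=n/Z$. Our concern is the unknown parameter $\theta$ and its efficiency bound.

\subsection{Relation with unknown truncation}
Daskalakis et al.\ \cite{dask} use a random truncation set to show that a Gaussian distribution cannot be estimated under arbitrary unknown truncation. Fotakis, Kalavasis and Tzamos \cite{fotakis} prove a lower bound for truncated Boolean product distributions by the birthday argument. We borrow the idea of a random set, and Proposition \ref{pr:birthday} is a version of their argument. Those bounds use samples without coincidences. In Theorem \ref{th:lower} the random set is chosen so that the law of $\Z$ is free of the parameter at every sampling intensity, which yields the exact constant.

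\section{Conclusions}
We identified the information available to localized estimators and showed that a deformed Bregman divergence extracts all of it, at the same cost per evaluation as earlier localized losses.

The results have some limits. For models that vary with $n$ and are not log-linear, Theorem \ref{th:upper} concerns a local minimizer. The permitted growth of $m$ is not claimed to be optimal. The lower bounds do not cover methods that inspect unobserved states, such as pseudolikelihood. We have not studied robustness against outliers, the second subject of \cite{source}.

\appendix
\section*{Appendix A: Proof of Theorem \ref{th:upper}}
Define
\[
 s_x=n_x-M\one(n_x\ge1),\qquad\hat v_x=(v/\pi)\one(n_x\ge1).
\]
For a function $g$ on $\X$, put $T(g)=\sum_xs_xg(x)$, $V(g)=\sum_x\hat v_xg(x)$ and $\|g\|^2=\br{vg^2}$. Since $1\le M\le1+\lambda$,
\begin{equation}\label{eq:s}
 |s_x|\le(n_x-1)_++\lambda\one(n_x\ge1).
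\end{equation}
We first treat independent counts.

\begin{lemma}\label{le:poi}
Let the $n_x$ be independent Poisson variables with arbitrary summable means $\lambda(x)$, and let $\|g\|<\infty$. Then $\E T(g)=0$, $\E T(g)^2=\|g\|^2$, $\E V(g)=\br{vg}$ and $\Var V(g)\le\|g\|^2$. Along any sequence with $\sup|g|\to0$ and $\|g\|\to1$, we have $T(g)\xrightarrow{d}N(0,1)$.
\end{lemma}
\begin{proof}
Conditioning on $n_x\ge1$ gives $\E s_x=0$ and $\E s_x^2=v$. Also $\E\hat v_x=v$ and $\Var\hat v_x=v(v/\pi)e^{-\lambda}\le v\lambda e^{-\lambda}\le v$. This proves the moment statements.

Fix $\Lambda\ge1$. If $\lambda\le\Lambda$, then \eqref{eq:s} and \eqref{eq:v} give $\E|s_x|^3\le C_\Lambda v$. The third absolute moments of the corresponding terms of $T(g)$ therefore have sum $o(1)$. By Lyapunov's argument, the sum of these terms has characteristic function $\exp(-\frac12t^2\br{vg^2}_{\{\lambda\le\Lambda\}})+o(1)$.

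If $\lambda>\Lambda$, write $s_x=(n_x-\lambda)-M\{\one(n_x\ge1)-\pi\}$. The second term is centered, with variance $\lambda-v\le3v/\Lambda$. The sum of $g(x)(n_x-\lambda)$ over these states has log characteristic function
\[
 \br{\lambda(e^{itg}-1-itg)}_{\{\lambda>\Lambda\}}=-\tfrac12t^2\br{vg^2}_{\{\lambda>\Lambda\}}+O(1/\Lambda)+o(1).
\]
Hence $\limsup|\E e^{itT(g)}-e^{-t^2/2}|=O(\Lambda^{-1/2})$ for each $t$. Let $\Lambda\to\infty$.
\end{proof}

We pass to a sample of fixed size by controlling the effect of one additional observation, as is usual in de-Poissonization \cite{penrose}. The errors must be small relative to $\|g\|$, even when $\kappa$ is much smaller than $n$.

\begin{lemma}\label{le:mult}
For a sample of size $n\ge2$ from $p$, we have $\E|s_x|\le6v$, $\E\hat v_x\le2v$ and, with a universal constant $C$,
\[
 \E T(g)^2\le C\|g\|^2,\qquad\E\{V(g)-\br{vg}\}^2\le C\|g\|^2 .
\]
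If $\sup|g|\to0$, $\|g\|\to1$ and $\br{vg}=o(\sqrt n)$, then $T(g)\xrightarrow{d}N(0,1)$.
\end{lemma}
\begin{proof}
Each term in \eqref{eq:s} has mean at most $\min(\lambda,\lambda^2)\le3v$. By Fatou's lemma, it suffices to prove the second moment bounds for finitely supported $g$. We use $\br{v|g|}\le\sqrt n\|g\|$ repeatedly.

Put $u_j=(1-p)^j$. Since $1\ge e^\lambda u_n\ge(1-p^2)^n\ge1-np^2$,
\begin{equation}\label{eq:u}
 0\le e^{-\lambda}-u_n\le\lambda^2e^{-\lambda}/n .
\end{equation}
Thus $\Pr(n_x\ge1)=\pi(1+e_x)$ with $0\le e_x\le(\lambda-v)/n\le\min(\lambda,1)/n$. It follows that
\[
 \E\hat v_x=v(1+e_x),\qquad|\E s_x|=\lambda e_x\le3v/n,\qquad\Var\hat v_x\le2v\lambda e^{-\lambda}\le v.
\]
For any sample size, the indicators that distinct states are unobserved are negatively correlated. Splitting the coefficients by sign, we see that a linear combination of them has variance at most twice the sum of the variances of its terms. This proves the bound for $V$.

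Extend the sample to an infinite sequence. Let $T_j$ be $T(g)$ computed from $x_1,\dots,x_j$, with $\lambda=np$ unchanged. Then
\[
 D_j:=T_{j+1}-T_j=g(x_{j+1})\bigl\{1-M(\lambda(x_{j+1}))\one(x_{j+1}\notin\{x_1,\dots,x_j\})\bigr\}.
\]
For $n/2\le j\le2n$ we have $1-u_j\le\min(1,2\lambda)$ and $u_j\le e^{-\lambda/2}$. Therefore
\begin{equation}\label{eq:D}
 \E D_j^2=\br{pg^2\{1-u_j+(M-1)^2u_j\}}\le C\br{pg^2\min(\lambda,1)}\le C\|g\|^2/n .
\end{equation}
The Efron--Stein inequality \cite{blm} gives $\Var T_n\le n\E D_{n-1}^2\le C\|g\|^2$. As $|\E T_n|\le3\|g\|/\sqrt n$, the bound for $T$ follows.

For the limit theorem, fix $H$ and let $|j-n|\le H\sqrt n$. Put
\[
 \bar D_j=\E(D_j\mid x_1,\dots,x_j)=\br{pg\{1-M\one(x\notin\{x_1,\dots,x_j\})\}}.
\]
By \eqref{eq:u}, $|u_j-e^{-\lambda}|\le\lambda^2e^{-\lambda}/n+Hn^{-1/2}\lambda e^{-\lambda/2}$ for large $n$. Hence $pM|u_j-e^{-\lambda}|\le C_Hn^{-3/2}v$. Using the identity $p(1-Me^{-\lambda})=v/n$, we obtain
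\[
 |\E\bar D_j|\le\frac{|\br{vg}|+C_H\|g\|}n,\qquad\Var\bar D_j\le2\br{p^2g^2M^2u_j}\le\frac{C\|g\|^2}{n^2}.
\]
So $\E|\bar D_j|=o(n^{-1/2})$ uniformly in $j$. By \eqref{eq:D}, a sum of at most $H\sqrt n$ of the martingale differences $D_j-\bar D_j$ has second moment $O(n^{-1/2})$. Consequently
\[
 \max_{|j-n|\le H\sqrt n}\E|T_j-T_n|\to0 .
\]
Let $N$ be an independent Poisson variable with mean $n$. Since $H$ is arbitrary, $T_N-T_n\to0$ in probability. Lemma \ref{le:poi} applies to $T_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
By (a), $\Z\subset\X_0$ with probability tending to one. We work on this event, and set all arguments of $T$, $V$ and $\|\cdot\|$ to zero outside $\X_0$. Write $L(h)=L(c_h,\theta_h)$. All estimates below are uniform in $|h|\le R$. By (b), $|\Delta_h|\le\delta R$ on $\X_0$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:exp}
 L(h)-L(0)=-T(\Delta_h)+\tfrac12e^{O(\delta R)}V(\Delta_h^2).
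\end{equation}
For the linear term, Lemma \ref{le:mult} and (c) give
\begin{align*}
 |T(\Delta_h)-h^\top T(a)|&\le R^2|T(\nabla^2\Delta_0)|+R^2\sum_{x\in\X_0}|s_x|\omega(x)\\
 &=O_p\bigl(R^2\|b\|+R^2\br{v\omega}_{\X_0}\bigr)=o_p(1).
\end{align*}
For the quadratic term,
\[
 \E\bigl|V(aa^\top)-\br{vaa^\top}_{\X_0}\bigr|^2\le C\br{v|a|^4}_{\X_0}\le C\delta^2(m+1).
\]
With (a) and $R^2\delta\sqrt m\to0$, this gives $V((h^\top a)^2)=|h|^2+o_p(1)$. By the triangle inequality and (c),
\[
 \bigl|V(\Delta_h^2)^{1/2}-V((h^\top a)^2)^{1/2}\bigr|\le R^2V(b^2)^{1/2}=o_p(1/R).
\]
Hence $V(\Delta_h^2)=|h|^2+o_p(1)$. Since $\delta R^3\to0$, \eqref{eq:exp} becomes
\[
 L(h)-L(0)=\tfrac12|h-T(a)|^2-\tfrac12|T(a)|^2+o_p(1).
\]
We have $\E|T(a)|^2\le C(m+1)=o(R^2)$. So $T(a)$ lies in the ball of radius $R/2$ with probability tending to one, and all minimizers $\hat h$ over $|h|\le R$ satisfy $|\hat h-T(a)|=o_p(1)$. In particular, they are interior points and $|\hat h|=O_p(\sqrt m)$. If $L$ is convex, they are therefore exactly the global minimizers.

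Finally, $J^{1/2}(\hat\theta-\theta_0)=\hat h_1$. For unit vectors $u=u_n\in\mathbb R^m$, let $g=u^\top a_1\one_{\X_0}$. Then $\sup|g|\le\delta$ and $\|g\|\to1$. Because $\br{va_1}=0$,
\[
 |\br{vg}|\le\sqrt n\br{v|a|^2}_{\X_0^c}^{1/2}=o(\sqrt n).
\]
Lemma \ref{le:mult} and the Cram\'er--Wold device complete the proof.
\end{proof}

\section*{Appendix B: Proofs of Theorem \ref{th:lower} and Proposition \ref{pr:birthday}}
We use the H\'ajek--Le Cam theorem in the following form \cite[Theorem 3.11.5]{vw}. Suppose that for each $t\in\mathbb R^k$, under $Q_{n,0}$,
\begin{equation}\label{eq:lan}
 \log\frac{dQ_{n,t}}{dQ_{n,0}}=t^\top W_n-\frac{|t|^2}2+o_p(1),\qquad W_n\xrightarrow{d}N(0,I_k).
\end{equation}
Then all estimators $\tilde t$ satisfy $\sup_{\mathcal F}\liminf_n\max_{t\in\mathcal F}\E_t\ell(\tilde t-t)\ge\E\ell(G)$, where $\mathcal F$ ranges over finite sets. Randomized estimators are covered by adjoining an independent uniform variable to the data.

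\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
\emph{An auxiliary experiment.} Let $\Lambda(x)=(1+3\varepsilon)\lambda(x)$ and $\rho=e^{-\delta R}$. For $|t|\le R$, put $h=(0,P^\top t)$. Draw a set $S\subset\X_0$ by including each state independently with probability
\begin{equation}\label{eq:incl}
 \rho\,\pi(\Lambda)/\pi(\Lambda e^{\Delta_h}).
\end{equation}
By Lemma \ref{le:A}, this number lies in $[e^{-2\delta R},1]$. Given $S$, draw independent Poisson counts with means $\Lambda e^{\Delta_h}\one_S$. Let $Q_{n,t}$ be the marginal law of the counts.

Under $Q_{n,t}$ the counts are independent, and finitely many are positive. The count at $x\in\X_0$ is positive with probability $\rho\pi(\Lambda(x))$, \emph{which does not depend on $t$}. Given that it is positive, it is zero-truncated Poisson with parameter $\Lambda e^{\Delta_h}$. By \eqref{eq:taylor},
\[
 \log\frac{dQ_{n,t}}{dQ_{n,0}}=T(\Delta_h)-\tfrac12e^{O(\delta R)}V(\Delta_h^2),
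\]
where $T$, $V$ and $\|\cdot\|$ are now formed on $\X_0$ with $\Lambda$ in place of $\lambda$.

\emph{Local asymptotic normality.} By Lemma \ref{le:A}, $v(\Lambda)/v(\lambda)\to1$ uniformly. For fixed $t$, Assumption \ref{as} then gives
\[
 \|\Delta_h-h^\top a\|\le|t|^2\|b\|\to0,\qquad\|h^\top a\|\to|t|,\qquad\|\Delta_h^2\|\le\delta R\|\Delta_h\|\to0 .
\]
Under $Q_{n,0}$, the counts are Poisson counts with means $\Lambda$, each erased independently with probability $1-\rho\to0$. Erasure changes $T(g)$ by a variable with second moment $(1-\rho)\|g\|^2$. It changes $V(g^2)$ by a variable with absolute mean $(1-\rho)\|g\|^2$. So Lemma \ref{le:poi} gives \eqref{eq:lan}, with $W_n=PT(a_1)$.

\emph{Reduction.} We have $\br{p+v|a|^2}=m+2$, and each state of $\X_0$ is excluded with probability at most $2\delta R$. Hence $\E\br{p+v|a|^2}_{S^c}\le\varepsilon^2$, and $\Pr(S\notin\mathcal S)\le\varepsilon$ by Markov's inequality. Given $S\in\mathcal S$, the total count $N$ is Poisson with mean at least
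\[
 (1+3\varepsilon)e^{-\varepsilon^2}(1-\varepsilon)n\ge(1+\varepsilon)n
\]
for large $n$. Since $\varepsilon^2\ge\delta\ge\kappa^{-1/2}\ge n^{-1/2}$, we have $n\varepsilon^2\to\infty$. By Chebyshev's inequality, $\Pr(N<n\mid S)\to0$ uniformly over $S\in\mathcal S$.

If $N\ge n$, list the $N$ points in uniformly random order and apply $\tilde\theta$ to the first $n$. This uses the counts only, because $\tilde\theta$ does not depend on $S$. Given $S$ and $N$, these $n$ points are independent with law $\bar q_{\theta_h,S}$. Put $\tilde t=PJ^{1/2}(\tilde\theta-\theta_0)$, and put $\tilde t=0$ if $N<n$. On $\{N\ge n\}$ we have $\tilde t-t=PJ^{1/2}(\tilde\theta-\theta_h)$. As $\ell$ is bounded,
\[
 \E_t\ell(\tilde t-t)\le\mathcal R_{n,H}(\tilde\theta)+o(1)\qquad(|t|\le H).
\]
The H\'ajek--Le Cam theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Write $\theta=\theta_{h^*}$ with $h^*=(0,h_1^*)$ and $|h^*|\le H$. A star marks quantities of the model on $S$ with true parameter $\theta$. Uniformly on $S$,
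\[
 \lambda^*/\lambda=e^{\Delta_{h^*}}/\br{pe^{\Delta_{h^*}}}_S\to1,
\]
and so $v^*/v\to1$. The vector $\bar a=\nabla\Delta_{h^*}$ satisfies $|\bar a-a|\le Hb$. By (c) and $S\in\mathcal S$, the matrix $\Sigma=\br{v^*\bar a\bar a^\top}_S$ satisfies $\Sigma-I\to0$. The Schur complement of its first diagonal entry is $J^{-1/2}J^*J^{-1/2}$. Hence
\begin{equation}\label{eq:Jstar}
 J^{-1/2}J^*J^{-1/2}-I\to0 .
\end{equation}

The local coordinates $h'$ of the new model are related to the old ones by $h=(t_*,h_1^*)+\Omega h'$, for some number $t_*$ and matrix $\Omega$. The normalization $\br{v^*a^*a^{*\top}}_S=I$ reads $\Omega^\top\Sigma\Omega=I$, so the operator norm of $\Omega$ tends to one. For large $n$, $|h'|\le R/2$ thus implies $|h_1|\le R$. The derivatives of $\Delta_h$ do not depend on $h_0$. Therefore the new model satisfies Assumption \ref{as} with $(R/2,2\delta,S)$ in place of $(R,\delta,\X_0)$, since $b^*\le2b$ and $\omega^*\le4\omega$.

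By \eqref{eq:Jstar}, $P'=PJ^{1/2}(J^*)^{-1/2}$ satisfies $P'P'^\top\to I_k$. Theorem \ref{th:upper}, applied with the matrix $(P'P'^\top)^{-1/2}P'$, gives the stated limit law. For log-linear models this law holds for the single estimator \eqref{eq:est} along every sequence $(\theta,S)$. Hence the supremum of its risks converges to $\E\ell(G)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:birthday}]
Use \eqref{eq:incl} on all of $\X$, with $\Lambda=2\lambda$, $\rho=e^{-t}$ and $\psi_{\theta_j}-\psi_{\theta_0}$ in place of $\Delta_h$. Call the resulting laws $Q_0$ and $Q_1$. By \eqref{eq:taylor} and \eqref{eq:v},
\[
 \mathrm{KL}(Q_0,Q_1)\le\tfrac12t^2e^{2t}\br{v(2\lambda)}\le C_0t^2e^{2t}.
\]
By Markov's inequality, $S$ violates one of the two stated requirements with probability at most $4\sqrt t$. Otherwise, for small $t$, the total count has mean at least $3n/2$, and is at least $n$ with probability $1-o(1)$. Apply $\tilde\theta$ to $n$ randomly chosen points as above. By Pinsker's inequality, its two error probabilities under $Q_0$ and $Q_1$ have sum at least $1-te^t\sqrt{C_0/2}$. So the supremum of the error probability over $j$ and admissible $S$ is at least
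\[
 \tfrac12\bigl\{1-te^t\sqrt{C_0/2}-8\sqrt t\bigr\}-o(1).
\]
This exceeds $1/4$ when $t_0$ is small and $n$ is large.
\end{proof}

\section*{Appendix C: Proof of Corollary \ref{cor:fixed}}
\emph{Verification of Assumption \ref{as}.} Since $v/n=p\,w(np)\uparrow p$, dominated convergence gives $\kappa/n\to1$, $\mu\to\br{p\psi'_{\theta_0}}$ and $J/n\to F$. Let $Y=1+|\psi'_{\theta_0}|^2+\sup_\theta|\psi''_\theta|$, so that $\br{pY}<\infty$. Choose $\gamma_n\to0$ so slowly that $\X_0=\{Y\le n\gamma_n\}$ satisfies $\br{pY}_{\X_0^c}=o(\gamma_n)$. Then $n\br p_{\X_0^c}\to0$.

For fixed $R$ and large $n$, we have $|a|^2+b\le CY/n$. Hence $\br{v|a|^2}_{\X_0^c}\to0$ and $\br{vb^2}_{\X_0}\le C\gamma_n$, and $|\nabla\Delta_h|\le C(\sqrt{\gamma_n}+R\gamma_n)$ on $\X_0$. Also $\br{v\omega}\to0$, by dominated convergence and the continuity of $\psi''_\theta$. Assumption \ref{as} follows by letting $R\to\infty$ slowly. This proves case (i).

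\emph{Consistency in case (ii).} Write $c=\log n+c'$, $\tau=(c',\theta)$ and $y_\tau=e^{c'}q_\theta$. Let $\tau_0=(-\log Z_{\theta_0},\theta_0)$, and put
\[
 \zeta_n=\br{q^*}_{\Z^c}+\br{|\tp-p|\Gamma}+n^{-1}\br\Gamma_\Z .
\]
We have $\E|\tp-p|\le\min(2p,n^{-1/2})$ and $n^{-1}\Pr(x\in\Z)\le\min(p,1/n)$. Dominated convergence gives $\E\zeta_n\to0$. In particular $|\Z|=o_p(n)$. Since $z\le M(z)\le z+1$,
\[
 e^{c'}\br{q_\theta}_\Z-1\le n^{-1}\partial L/\partial c\le e^{c'}\br{q^*}-1+|\Z|/n .
\]
Any fixed state $x$ belongs to $\Z$ with probability tending to one, and $\inf_\theta q_\theta(x)>0$. So, with probability tending to one, global minimizers exist and their values of $c'$ lie in a fixed compact interval.

On this interval $|\log(y_\tau/p)|\le C\Gamma$. Using $A(\log z)=z+\log\pi(z)$ and Lemma \ref{le:A}, we get, uniformly in $\tau$,
\[
 n^{-1}\{L(\tau)-L(\tau_0)\}=\br{y_\tau-p-p\log(y_\tau/p)}+O(\zeta_n).
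\]
The bracket is continuous, nonnegative and zero only at $\tau_0$. Hence global minimizers converge to $\tau_0$ in probability.

\emph{Local uniqueness.} The Hessian of $L/n$ is the sum of
\[
 n^{-1}\br{A''(\log ny_\tau)\,(1,\psi'_\theta)(1,\psi'_\theta)^\top}_\Z
\]
and a matrix of norm at most $n^{-1}\br{|M(ny_\tau)-n_x|\Gamma}_\Z\le\br{|y_\tau-p|\Gamma}+\zeta_n$. As $F$ is positive definite, finitely many of the vectors $(1,\psi'_{\theta_0}(x))$ span $\mathbb R^{m+1}$. Keep only these states in the first matrix, and use $A''(\log z)/z\to1$ as $z\to\infty$. With probability tending to one, this bounds the first matrix below by a fixed positive multiple of $I$ near $\tau_0$. Moreover $\br{|y_\tau-p|\Gamma}\to0$ as $\tau\to\tau_0$. So, with probability tending to one, $L$ is strictly convex on a fixed ball around $\tau_0$. The global minimizer then coincides with the local minimizer of Theorem \ref{th:upper}. \qed

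\section*{Appendix D: Proof of Proposition \ref{pr:old}}
We use the convention $0^0=0$.

(i) Let $g(x)=\log x-\br{p\log x}$. The objective is convex, with derivative $(1-\alpha)\{\br{\tp g}-\br{\tilde r_{\alpha,\theta}g}\}$, and $\br{\tp g}=O_p(n^{-1/2})$. Fix $H>0$ and let $\theta=\theta_0-H/\sqrt n$. It suffices to show that $\sqrt n\br{\tilde r_{\alpha,\theta}g}\to-\infty$, since then $\check\theta\le\theta$ with probability tending to one. With $t=(1-\alpha)H/\sqrt n$,
\[
 \br{\tilde r_{\alpha,\theta}g}=\br{\tp^{\,\alpha}p^{1-\alpha}e^{tg}g}\big/\br{\tp^{\,\alpha}p^{1-\alpha}e^{tg}}.
\]
We have $\E\tp^{\,\alpha}\le p^\alpha$, and $g$ has an exponential moment under $p$. So the denominator is positive and $O_p(1)$, and the numerator is $\br{\tp^{\,\alpha}p^{1-\alpha}g}+O_p(n^{-1/2})$.

Put $D=\alpha\tp+(1-\alpha)p-\tp^{\,\alpha}p^{1-\alpha}\ge0$. The numerator equals $-\br{Dg}+O_p(n^{-1/2})$. The finitely many states with $g<0$ contribute $O_p(n^{-1/2})$ to $\br{Dg}$. The other states contribute at least $(1-\alpha)X$, where
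\[
 X=\sum_{x\ge n^{1/\theta_0}}p(x)g(x)\one(n_x=0).
\]
In this sum $p(x)\le1/n$, so $\Pr(n_x=0)\ge1/4$. Hence $\E X\ge C^{-1}n^{1/\theta_0-1}\log n$. By negative correlation, $\Var X\le\br{pg^2}/n$. Since $\theta_0\le2$, we get $\sqrt nX\to\infty$, which proves (i).

(ii) Let $n_\pm$ and $W_\pm$ be the sums of $n_x$ and of $n_x^\alpha$ over the states with first coordinate $\pm1$. The estimating equation gives
\[
 \check\theta=\frac1{2(1-\alpha)}\log\frac{n_+W_-}{n_-W_+}.
\]
Both $n_+$ and $n_-$ are of order $n$. Also $0\le n_\pm-W_\pm\le\sum_x(n_x-1)_+$, and the last sum has mean $O(n^2/K)$. So $\check\theta\to0$ if $n=o(K)$.

Now let $K=o(n)$. The expected counts take two values $\lambda_\pm=2n/\{K(1+e^{\mp2\theta_0})\}$, which tend to infinity. Put $y_x=n_x/\lambda(x)$, and let $e_\pm$ be the two values of $\E y_x^\alpha$. Nondecreasing functions of distinct multinomial counts are negatively correlated \cite{jp}, and $|y^\alpha-1|\le|y-1|$. Hence $\Var(\lambda_\pm^{1-\alpha}W_\pm)\le n$ and $e_\pm\to1$. Thus $\lambda_\pm^{1-\alpha}W_\pm/n_\pm=e_\pm+O_p(n^{-1/2})$. Since $\lambda_+/\lambda_-=e^{2\theta_0}$,
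\[
 \check\theta-\theta_0=\frac{\log(e_-/e_+)}{2(1-\alpha)}+O_p(n^{-1/2}).
\]
For $\alpha>0$, the second-order Taylor expansion of $y^\alpha$ at $1$ has remainder at most $C|y-1|^3$ on $[0,\infty)$. It gives $e_\pm=1-\{\alpha(1-\alpha)/2+o(1)\}/\lambda_\pm$. The first term above is then
\[
 -\Bigl\{\frac\alpha4\sinh(2\theta_0)+o(1)\Bigr\}\frac Kn ,
\]
which dominates $n^{-1/2}$ when $n=o(K^2)$. For $\alpha=0$ and $n=o(K\log K)$, \eqref{eq:u} gives $1-e_\pm\sim e^{-\lambda_\pm}$. So $|\log(e_-/e_+)|\sim e^{-\min(\lambda_+,\lambda_-)}=n^{-o(1)}$, which again dominates $n^{-1/2}$. \qed

\end{document}
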